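# The Minimax Cost of Reusing Training Data for Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The calibration of a classifier is normally measured and corrected on held-out data. We ask how well both tasks can be done on the training data, when the calibration curve is Lipschitz and the model class has a given metric entropy. We show that the worst-case cost of this reuse is, up to universal constants, the fixed point of an entropy integral. For entropy $\delta^{-p}$, the minimax error is $n^{-1/(2+p)}$ when $1\le p<2$, $n^{-1/4}\sqrt{\log n}$ when $p=2$, and $n^{-1/(2p)}$ when $p>2$. These are the Birgé–Massart rates of least squares, which are suboptimal for regression when $p\ge2$ but cannot be improved here. The lower bound applies to estimators that know the training algorithm, including cross-validation. For norm-bounded logistic regression in high dimension, the exact rate is $n^{-1/4}$, the square root of the usual generalization rate. Sliding bins attain these rates, whereas fixed bins can be inconsistent even for a one-parameter model.

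## 1 Introduction

A probabilistic classifier is *calibrated* if its predicted probabilities agree with the conditional frequencies of the label. The *true calibration error* (TCE) measures the disagreement, and the binned *expected calibration error* (ECE) is its usual estimator. Futami and Fujisawa [1] proved that, for a Lipschitz calibration curve, the ECE of $n_{\rm te}$ test points estimates the TCE within $O(n_{\rm te}^{-1/3})$.

Training sets are much larger than test sets. For this reason, the same authors studied evaluation and recalibration on the training data, and suggested that such reuse may be the more accurate choice for models that generalize. Their analysis and its successors [2, 3] give upper bounds for particular statistics. These bounds do not say what the training data can reveal in principle. We therefore ask: *how accurately can any procedure recover the calibration of a model from the $n$ points on which it was trained?*

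We answer this question in terms of metric entropy. We first observe that the ECE with fixed bins can fail completely (Proposition 1). We then bound the errors of a sliding-bin ECE and of least-squares recalibration by the held-out rate plus a fixed point $\varepsilon_n$ of the entropy integral (Theorem 1). Our main result is that $\varepsilon_n$ is unavoidable for every entropy profile, with no logarithmic loss (Theorem 2).

For rich classes, the consequence is a square-root law. The losses of norm-bounded logistic regression generalize at rate $n^{-1/2}$, but its TCE can be recovered only at rate $n^{-1/4}$ (Theorem 3). For Lipschitz predictors on $[0,1]^d$ with $d\ge3$, the corresponding rates are $n^{-1/d}$ and $n^{-1/(2d)}$ (Theorem 4).

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$, and let $S=\{(X_m,Y_m)\}_{m=1}^n\sim\mathcal D^n$ be the training dataset, with $n\ge4$. We write $P$ and $P_n$ for population and empirical means, and $\|\cdot\|$ for the $L_2(\mathcal D)$ norm. The letter $C$ denotes universal constants, and $[n]=\{1,\dots,n\}$. Suprema are assumed measurable.

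### 2.1 Calibration error and its estimators

A predictor $f:\mathcal X\to[0,1]$ has *calibration curve* $g_f(v)=\mathbb E[Y\mid f(X)=v]$, and
$$\mathrm{TCE}(f)=\mathbb E\,|g_f(f(X))-f(X)|.$$
Fix $L\ge2$, and let $\mathrm{Lip}_L$ be the set of $L$-Lipschitz maps $[0,1]\to[0,1]$. We use the smoothness condition of [1].

**Assumption 1.** *The curve $g_f$ has a version in $\mathrm{Lip}_L$.*

For bins $I_1,\dots,I_B$, the ECE is $\sum_i|P_n[(y-f)\mathbb 1_{f\in I_i}]|$. Uniform width binning (UWB) takes $I_i=((i-1)/B,i/B]$. Averaging over all translations of a grid of width $h$ gives the *sliding-bin ECE*,
$$\mathrm{sECE}_h(f,S)=\frac1h\int_{\mathbb R}\big|P_n[(y-f)\mathbb 1_{t<f\le t+h}]\big|\,dt .$$
This is a box-kernel version of the smoothed ECE of [5]. Randomly shifted bins also appear in [4].

For recalibration we use a least-squares fit
$$\hat g_f\in\arg\min_{g\in\mathrm{Lip}_L}P_n(y-g\circ f)^2.$$
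The quantity $\|\hat g_f\circ f-g_f\circ f\|^2$ is its excess Brier score over the best post-processing of $f$.

### 2.2 Minimax formulation of data reuse

Let $\mathcal F$ be a class of predictors. An algorithm $\mathcal A$ maps $S$ to $f=\mathcal A(S)\in\mathcal F$. Define
$$\mathrm{Eval}_n(\mathcal F)=\sup_{\mathcal A}\inf_{T}\sup_{\mathcal D}\ \mathbb E\,|T(S)-\mathrm{TCE}(f)|,$$
$$\mathrm{Rec}_n(\mathcal F)=\sup_{\mathcal A}\inf_{\hat g}\sup_{\mathcal D}\ \big(\mathbb E\|\hat g_S\circ f-g_f\circ f\|^2\big)^{1/2}.$$
Here $\mathcal D$ ranges over the distributions under which $\mathcal A(S)$ satisfies Assumption 1 almost surely. The estimators $T$ and $\hat g$ are arbitrary and are chosen *after* the algorithm. In particular, they may retrain it on subsamples.

Let $\mathcal N(\mathcal F,\delta)$ be the covering number in the supremum norm. A *profile* is a nonincreasing function $H:(0,\infty)\to[4,\infty)$. We say that $\mathcal F$ *has profile* $H$ if $\log\mathcal N(\mathcal F,\delta)\le H(\delta)$ for all $\delta$.

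### 2.3 Limitation of fixed bins

Theorem 6 of [1] states that, for UWB and $\delta\le1/B$, the training ECE estimates the TCE within
$$\frac{1+L}B+(2+L)\delta+\sqrt{\frac{8B\log (2\mathcal N(\mathcal F,\delta/B))}{n}},\tag{1}$$
provided that Assumption 1 holds and $f(X)$ has a density. A variant of the classical sine example from VC theory shows that these hypotheses do not suffice.

**Proposition 1 (Inconsistency of fixed bins).** *Let $X$ be uniform on $[0,1]$, let $Y$ be an independent fair bit, and let $f_w(x)=\frac12+w^2\sin(x/w)$ for $0<w\le\frac12$. This family is $2$-Lipschitz in $w$, each $f_w(X)$ has a density, and each calibration curve is constant. For some algorithm and every even $B$, the training ECE with UWB exceeds the TCE by at least $\frac12-2n^{-2}$ almost surely.*

*Proof.* We have $|\partial_wf_w|\le2$, $g_{f_w}=\frac12$ and $\mathrm{TCE}(f_w)\le w^2$. Each $f_w$ has finitely many critical points, so $f_w(X)$ has a density.

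Almost surely, $2\pi,X_1,\dots,X_n$ are rationally independent. By Kronecker's theorem, there is then a smallest integer $k\ge n$ with $(2Y_m-1)\sin(kX_m)>0$ for all $m$. Output $w=1/k$. Since $\frac12$ is a bin boundary, no bin contains both labels. Hence the ECE equals $P_n|y-f_w|\ge\frac12-n^{-2}$. ∎

In this example, Eq. (1) tends to zero for $\delta=1/B$ and $B\asymp n^{1/3}$. The gap in its proof is that the surrogate for $f_w$ is assembled using the indicators $\mathbb 1_{f_w\in I_i}$, which a supremum-norm cover does not control. The held-out bound of [1] is unaffected.

## 3 Proposed analysis of data reuse under metric entropy

Given a profile $H$, let
$$J(h)=\int_0^h\min\Big\{1,\sqrt{H(\delta)/n}\Big\}\,d\delta .$$
The ratio $J(h)/h$ is continuous, nonincreasing and lies in $(0,1]$. There is thus a unique $h_n\in(0,1/L]$ with
$$Lh_n^2=J(h_n),\qquad\text{and we set}\qquad\varepsilon_n=Lh_n .\tag{2}$$

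### 3.1 Upper bounds for evaluation and recalibration

**Theorem 1 (Upper bounds).** *Let $\mathcal F$ have profile $H$. Put $h=\max\{h_n,(L^2n)^{-1/3}\}$ and $\varepsilon=Lh=\max\{\varepsilon_n,(L/n)^{1/3}\}$. For every $\mathcal D$,*
$$\mathbb E\sup_f|\mathrm{sECE}_h(f,S)-\mathrm{TCE}(f)|\le C\varepsilon,\qquad \mathbb E\sup_f\|\hat g_f\circ f-g_f\circ f\|^2\le C\varepsilon^2,$$
*where the suprema run over all $f\in\mathcal F$ satisfying Assumption 1.*

*Proof sketch.* The binning bias is at most $(1+L)h$. Sliding the bins replaces indicators by test functions with Lipschitz constant $O(1/h)$. Chaining then bounds the statistical error by $C(J(h)/h+(nh)^{-1/2})$. The second bound is a localized least-squares argument in the manner of [6]. The complete proof is in Appendix B.1. ∎

Because the bounds are uniform in $f$, they also cover randomized algorithms.

### 3.2 Matching lower bound

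**Theorem 2 (Lower bound).** *For every profile $H$, every $n\ge4$ and every $L\ge2$, there is a finite class $\mathcal F$ with profile $H$ such that*
$$\min\{\mathrm{Eval}_n(\mathcal F),\ \mathrm{Rec}_n(\mathcal F)\}\ge2^{-18}\varepsilon_n .$$
*This remains true if $\mathcal D$ is restricted so that every $f\in\mathcal F$ satisfies Assumption 1 and has $f(X)$ uniform on $[\frac14,\frac34]$.*

*Proof sketch.* We displace a base score by small amounts, in a direction that oscillates with wavelength about $h$. If the displacement has covariance $\Gamma$ with the label, the calibration curve acquires a ripple of height about $\Gamma/h$ and slope about $\Gamma/h^2$. Using all scales of the profile at once, we make $\Gamma$ uncertain by an amount of order $J(h)$. The Lipschitz constraint then leads to Eq. (2).

The uncertainty comes from comparing the predictor indexed by the true parameter with one indexed by a posterior sample. The two have the same joint law with the data, but different expected TCEs. Finally, a secret-sharing argument lets one known deterministic algorithm produce either of them. The complete proof is in Appendices B.2–B.4. ∎

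Thus, whenever $\varepsilon_n\ge(L/n)^{1/3}$, the worst case of both errors over classes with profile $H$ is $\varepsilon_n$ up to universal constants. This includes the dependence on $L$.

**Corollary 1 (Polynomial entropy).** *Fix $L$ and $p\ge1$, and let $H(\delta)=4+\delta^{-p}$. With suprema over classes of profile $H$,*
$$\sup_{\mathcal F}\mathrm{Eval}_n(\mathcal F)\asymp\sup_{\mathcal F}\mathrm{Rec}_n(\mathcal F)\asymp
\begin{cases}n^{-1/(2+p)}&(1\le p<2),\\ n^{-1/4}\sqrt{\log n}&(p=2),\\ n^{-1/(2p)}&(p>2).\end{cases}$$

*Proof.* For $n^{-1/p}\le h\le1$, the order of $J(h)$ in the three cases is $h^{1-p/2}n^{-1/2}$, $n^{-1/2}\log(eh\sqrt n)$ and $n^{-1/p}$, respectively. Solving Eq. (2) gives the stated orders for $\varepsilon_n$. Each is at least of order $n^{-1/3}$, so Theorems 1 and 2 match. ∎

For $p<1$, Theorem 1 gives $O(n^{-1/3})$, the bound of [1] for $n$ fresh points. For recalibration this term is also necessary. Indeed, the class containing only $f(x)=x$ already gives Lipschitz binary regression, whose minimax $L_2$ error is of order $n^{-1/3}$ [8]. Hence, for fixed $L$, the worst case of $\mathrm{Rec}_n$ is of order $\varepsilon_n+n^{-1/3}$ for every profile.

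**Comparison with existing work:** Optimizing Eq. (1) would give $n^{-1/(3+2p)}$, which is polynomially slower than Theorem 1 for every $p>0$.

Futami and Nitanda [3] bound the generalization gap of the *smooth* calibration error by entropy integrals and Rademacher complexities. Under Assumption 1, $\mathrm{TCE}^2$ is at most $1+L$ times that error. Their results therefore yield an upper confidence bound on the TCE with a square-root loss. That bound is not a consistent estimator of the TCE, and it is never smaller than order $n^{-1/4}$. Theorem 1 is two-sided and is faster for $p<2$. Theorem 2 shows that the square root is necessary for $p\ge2$.

**Relation to nonparametric regression:** For fixed $L$, Eq. (2) is the entropy-integral equation that Birgé and Massart [6] obtained for minimum contrast estimators. In well-specified regression, other estimators achieve $n^{-1/(2+p)}$ for all $p$ [7]. No such improvement exists here. For $p>2$, recovering the single number $\mathrm{TCE}(f)$ can thus be harder than learning an entire regression function from the same class.

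## 4 Analysis of standard model classes

Theorem 2 constructs its own class. We now obtain exact rates for two familiar ones. Write $\mathrm{sig}(z)=1/(1+e^{-z})$.

**Theorem 3 (Logistic regression).** *Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, and let $\mathcal F=\{x\mapsto\mathrm{sig}(\langle w,x\rangle):\|w\|_2\le\Lambda\}$. If $\Lambda\ge3$, $L\Lambda\le\sqrt n$ and $d\ge L\Lambda\sqrt n$, then, with universal constants,*
$$\mathrm{Eval}_n(\mathcal F)\asymp\mathrm{Rec}_n(\mathcal F)\asymp\sqrt{L\Lambda}\;n^{-1/4}.$$

*Proof sketch.* A single scale of the construction in Theorem 2 can be written as a logistic model. For the upper bound, a theorem of Boedihardjo [9] replaces the entropy integral. See Appendix C.1. ∎

For fixed $L$ and $\Lambda$, dimension of order $\sqrt n$ suffices, so the effect does not require overparameterization. By the held-out bound of [1], order $n^{3/4}$ test points already match the minimax accuracy available from all $n$ training points.

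**Theorem 4 (Lipschitz predictors).** *Let $\mathcal F$ be the class of $1$-Lipschitz functions $[0,1]^d\to[0,1]$, where $d\ge3$. With constants depending on $d$ and $L$,*
$$\mathrm{Eval}_n(\mathcal F)\asymp\mathrm{Rec}_n(\mathcal F)\asymp n^{-1/(2d)}.$$
*The lower bound holds even if the calibration curve of the trained model is known to be either $g(v)=v$ or $g(v)=\frac12$.*

*Proof sketch.* We construct a perfectly calibrated predictor with binomially distributed scores. Changing it by $O(n^{-1/d})$ at unobserved inputs makes its score independent of the label. See Appendix C.2. ∎

In particular, no further smoothness assumption on the calibration curve improves this rate.

## 5 Related work

Generalization bounds for the binned ECE have been derived from conditional mutual information [1] and from PAC-Bayes theory [2]. They depend on an information measure of the algorithm, whereas we constrain only the class. The closest uniform convergence result is [3], discussed above. Minimax lower bounds are known for testing the calibration of a fixed predictor [10]. We are not aware of earlier minimax lower bounds for calibration on the training data.

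Gastpar, Nachum, Shafer and Weinberger [11, 12] formalized the estimation of an algorithm's loss from its own training set, and proved impossibility results in overparameterized settings. Our definition of $\mathrm{Eval}_n$ follows their algorithm-dependent formulation. We study a regime in which losses do generalize, and determine the rate.

Two tools in our lower bound come from other areas. The exchangeability of a parameter and a posterior sample is known as the Nishimori identity [13]. Giving every possible group of participants its own additive sharing of an output is an elementary device from secure computation, in the spirit of ad hoc private simultaneous messages [14].

## 6 Conclusion and limitations

We identified the worst-case cost of evaluating and recalibrating a classifier on its training data, and obtained exact rates for two standard classes.

The analysis has several limitations. When $\varepsilon_n\ll n^{-1/3}$, our bounds on $\mathrm{Eval}_n$ do not match; logarithmic gains over plug-in estimation are known for related $L_1$ functionals [15]. Theorem 2 is a worst case over classes with a given profile, and does not characterize each class. The hard algorithms and distributions are built for a given $n$, so particular algorithms such as gradient descent may admit better estimators. Finally, we treated only binary labels.

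## A Auxiliary facts

**Fact 1** ([16, Chapter 5]). For $\kappa\ge1$, the $\kappa$-Lipschitz maps from $[0,1]$ to $[-1,1]$, or to $[0,1]$, have $\log\mathcal N(\cdot,\eta)\le C\kappa/\eta$. The $1$-Lipschitz maps $[0,1]^d\to[0,1]$ have $\log\mathcal N(\cdot,\eta)\le C_d\,\eta^{-d}$.

**Fact 2** (Dudley's bound, [16, Chapters 4–5]). If all functions in $\mathcal G$ are bounded by $b$ in absolute value, then
$$\mathbb E\sup_{\gamma\in\mathcal G}|(P_n-P)\gamma|\le C\int_0^b\min\Big\{1,\sqrt{\log(2\mathcal N(\mathcal G,\eta))/n}\Big\}\,d\eta .$$
This is the usual truncated entropy integral, cut where $\log(2\mathcal N)$ crosses $n$. Allowing cover centers outside $\mathcal G$ only changes $C$.

**Fact 3** ([9, Theorem 1.1]). For any distribution on the unit ball of $\mathbb R^d$,
$$\mathbb E\sup_{\|w\|_2=1,\ \chi\ 1\text{-Lipschitz}}|(P_n-P)\chi(\langle w,\cdot\rangle)|\le C/\sqrt n .$$

## B Proofs of Section 3

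### B.1 Proof of Theorem 1

Since $J(h)/h$ is nonincreasing, the choice of $h$ gives
$$h\le\tfrac12,\qquad J(h)/h\le\varepsilon,\qquad1/h\le n\varepsilon^2.\tag{3}$$

**Evaluation.** Define $\mathrm{sECE}_h(f,\mathcal D)$ by replacing $P_n$ with $P$. The residual $r(v)=g_f(v)-v$ is $(1+L)$-Lipschitz. On a bin $I$ of width $h$, either $r$ has constant sign, in which case $|P[r(f)\mathbb 1_{f\in I}]|=P[|r(f)|\mathbb 1_{f\in I}]$, or $|r|\le(1+L)h$ throughout. Summing over bins and averaging over translations gives
$$0\le\mathrm{TCE}(f)-\mathrm{sECE}_h(f,\mathcal D)\le(1+L)h.$$

For measurable $s:\mathbb R\to[-1,1]$, let $\phi_s(v)=h^{-1}\int_{v-h}^vs(t)\,dt$. By duality and Fubini's theorem,
$$\mathrm{sECE}_h(f,S)=\sup_sP_n[(y-f)\phi_s(f)],$$
and the same identity holds under $P$. Each $\phi_s$ is bounded by $1$ and is $(2/h)$-Lipschitz.

Let $\mathcal U_\kappa$ consist of the functions $(x,y)\mapsto\phi(f(x),y)$, where $f\in\mathcal F$ and both $\phi(\cdot,0)$ and $\phi(\cdot,1)$ are $\kappa$-Lipschitz maps into $[-1,1]$. Then $(y-f)\phi_s(f)/3\in\mathcal U_{1/h}$. Hence, for any $h\le1$,
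$$|\mathrm{sECE}_h(f,S)-\mathrm{TCE}(f)|\le(1+L)h+3\sup_{u\in\mathcal U_{1/h}}|(P_n-P)u|.\tag{4}$$
Covering $f$ at radius $h\eta$ and $\phi$ at radius $\eta$ gives $\log\mathcal N(\mathcal U_{1/h},2\eta)\le H(h\eta)+C/(h\eta)$. By Fact 2, the expected supremum in Eq. (4) is at most $C(J(h)/h+(nh)^{-1/2})$. By Eq. (3), this is at most $C\varepsilon$.

**Recalibration.** We may assume $\varepsilon<1$. Then $\min\{1,\sqrt{H(h)/n}\}\le J(h)/h\le\varepsilon$ implies $H(h)\le n\varepsilon^2$.

Let $\mathcal G=\{g\circ f:g\in\mathrm{Lip}_L,\ f\in\mathcal F\}$, so that $\log\mathcal N(\mathcal G,2\eta)\le H(\eta/L)+CL/\eta$. Taking $\eta=\varepsilon$ gives a $2\varepsilon$-cover $\mathcal G_0$ with $\log|\mathcal G_0|\le Cn\varepsilon^2$. Let $\bar\gamma\in\mathcal G_0$ be a nearest point to $\gamma$, put $\ell_\gamma=(y-\gamma)^2$, and define
$$Z_1=\sup_{\gamma\in\mathcal G}|(P-P_n)(\ell_\gamma-\ell_{\bar\gamma})|,\qquad Z_2=\max_{\gamma,\gamma'\in\mathcal G_0}\Big[(P-P_n)(\ell_\gamma-\ell_{\gamma'})-\tfrac14\|\gamma-\gamma'\|^2\Big].$$

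The functions in $Z_1$ are bounded by $4\varepsilon$. They are covered at radius $4\eta$ by $\mathcal N(\mathcal G,2\eta)|\mathcal G_0|$ functions. Fact 2 and Eq. (3) give
$$\mathbb EZ_1\le C\big(LJ(h)+\sqrt{L\varepsilon/n}+\varepsilon^2\big)\le C\varepsilon^2 .$$

For $W=\ell_\gamma-\ell_{\gamma'}$, we have $|W|\le1$ and $PW^2\le4\|\gamma-\gamma'\|^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E\exp\big(\tfrac n{16}(P-P_n)W\big)\le\exp\big(\tfrac n{64}\|\gamma-\gamma'\|^2\big).$$
Summing over pairs and applying Jensen's inequality gives $\mathbb EZ_2\le32\log|\mathcal G_0|/n\le C\varepsilon^2$.

Now take $\gamma=\hat g_f\circ f$ and $\gamma'=g_f\circ f$. Since $\gamma'=\mathbb E[Y\mid f(X)]$, we have $P(\ell_\gamma-\ell_{\gamma'})=\|\gamma-\gamma'\|^2$. Also $P_n(\ell_\gamma-\ell_{\gamma'})\le0$. Therefore
$$\|\gamma-\gamma'\|^2\le(P-P_n)(\ell_\gamma-\ell_{\gamma'})\le2Z_1+Z_2+\tfrac14(\|\gamma-\gamma'\|+4\varepsilon)^2.\tag{5}$$
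It follows that $\|\gamma-\gamma'\|^2\le4Z_1+2Z_2+16\varepsilon^2$, simultaneously for all $f$ satisfying Assumption 1. ∎

### B.2 Reduction to a single known algorithm

All our lower bounds use the following setting. Let $\Theta$ and $\mathcal Z$ be finite sets, and let $(p_\theta)_{\theta\in\Theta}$ be distributions on $\mathcal Z$ with full support. Let $\mathcal D_\theta$ be the law of $(X,Y)$ obtained by passing $\zeta\sim p_\theta$ through a fixed Markov kernel. Suppose that the law of $X$ does not depend on $\theta$.

Draw $\theta$ uniformly and then $\zeta^n\sim p_\theta^n$. A *replica* is a random element $\sigma\in\Theta$, defined jointly with $(\theta,\zeta^n)$, such that $(\zeta^n,\sigma)$ and $(\zeta^n,\theta)$ have the same law. Write $\mathrm{TCE}_\theta$ for the TCE under $\mathcal D_\theta$.

**Lemma 1.** *Let $(f_\vartheta)_{\vartheta\in\Theta}$ and $f_\circ$ be predictors, and let $\sigma$ be a replica. Suppose that $f_\theta$, $f_\sigma$ and $f_\circ$ almost surely satisfy Assumption 1 under $\mathcal D_\theta$. Put*
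$$\Delta=\big|\mathbb E[\mathrm{TCE}_\theta(f_\theta)-\mathrm{TCE}_\theta(f_\sigma)]\big|.$$
*There is a finite set of tags $\mathcal T$ such that these predictors, viewed as functions on $\mathcal X\times\mathcal T$ that ignore the tag, form a class with $\mathrm{Eval}_n\ge\Delta/4$ and $\mathrm{Rec}_n\ge\Delta/4$. The hard algorithm reads only the tags, and each hard distribution has some $\mathcal D_\theta$ as its $(X,Y)$-marginal.*

*Proof.* **The distributions.** Identify $\Theta$ with a cyclic group. Let $\Omega=[n^2]\times\mathcal Z$, and call the first coordinate of $\omega\in\Omega$ its *identifier*. A *committee* is a set $I\subset\Omega$ of $n$ elements with distinct identifiers. Let $\zeta_I\in\mathcal Z^n$ list their second coordinates in the order of their identifiers.

A *key* $R$ assigns a *share* $R_{I,\omega}\in\Theta$ to each committee $I$ and each $\omega\in I$. The tag of $\omega$ is $(\omega,(R_{I,\omega})_{I\ni\omega})$. To sample from $\mathcal D_{\theta,R}$, draw a uniform identifier $i$ and an independent $\zeta\sim p_\theta$, generate $(X,Y)$ from $\zeta$, and attach the tag of $(i,\zeta)$.

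**The algorithm.** Let $E$ be the event that the $n$ sampled identifiers are distinct. It has probability at least $1-\binom n2/n^2\ge\frac12$. On $E$, the sample determines a committee $I^*$, and the algorithm outputs the predictor with index $\sum_{\omega\in I^*}R_{I^*,\omega}$. Otherwise it outputs $f_\circ$.

**Two priors.** Under both priors, $\theta$ is uniform. Under $\Pi_1$, set $G_I=\theta$ for every committee $I$. Under $\Pi_0$, draw the $G_I$ independently from the conditional law of $\sigma$ given $\theta$ and $\zeta^n=\zeta_I$. In both cases, draw the shares of $I$ uniformly subject to having sum $G_I$, independently across committees. For every distribution in the support of either prior, the output satisfies Assumption 1 almost surely.

**The sample has the same law under both priors.** Condition on $\theta$, all the $G_I$, and the sampled elements of $\Omega$.

- The pairs $(X_m,Y_m)$ come from the fixed kernel.
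- For a committee that is not fully observed, at most $n-1$ shares are visible. These are independent and uniform.
- On $E$, the only fully observed committee is $I^*$, and its shares are uniform subject to having sum $G_{I^*}$. Off $E$, no committee is fully observed.

Thus the law of $S$ is determined by the joint law of the sampled elements and, on $E$, of $G_{I^*}$. Given distinct identifiers, $(\theta,\zeta_{I^*},G_{I^*})$ is distributed as $(\theta,\zeta^n,\theta)$ under $\Pi_1$ and as $(\theta,\zeta^n,\sigma)$ under $\Pi_0$. The replica property proves the claim.

**Conclusion.** The expected TCEs of the output under the two priors differ by $\Pr(E)\Delta\ge\Delta/2$. Any estimator $T$, which we may clip to $[0,1]$, has the same expectation under both. Its two Bayes risks therefore sum to at least $\Delta/2$, and $\mathrm{Eval}_n\ge\Delta/4$.

Given a recalibrator $\hat g$, the known law of $X$ lets us form $T=\mathbb E_X|\hat g_S(f(X))-f(X)|$. This satisfies $|T-\mathrm{TCE}(f)|\le\|\hat g_S\circ f-g_f\circ f\|$. Hence $\mathrm{Rec}_n\ge\Delta/4$ as well. ∎

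The tags are needed only against estimators that know the algorithm. Without tags, $(S,f_\theta)$ and $(S,f_\sigma)$ already have the same law.

### B.3 A multiscale construction

Let $K=\lfloor\log_4n\rfloor$. Suppose that $h\in(0,\frac12]$ and $\delta_1,\dots,\delta_K\ge0$ satisfy
$$\sum_k\delta_k=h,\qquad\frac{Lh^2}2\le\frac1{\sqrt n}\sum_k2^k\delta_k\le Lh^2.\tag{6}$$

**Data.** Let $\Theta=\prod_{k=1}^K\{\pm1\}^{4^k}$ and $a_k=2^k/(32\sqrt n)$, so that $\sum_ka_k\le\frac1{16}$. The input is $X=(U,\xi)$ with $\xi=(j_k,s_k)_{k\le K}$. All its coordinates are independent and uniform, with $U\in[\frac14,\frac34]$, $j_k\in[4^k]$ and $s_k\in\{\pm1\}$. Define
$$b_\theta(\xi)=\sum_ka_ks_k\theta_{k,j_k},\qquad t_\sigma(\xi)=\sum_k\delta_ks_k\sigma_{k,j_k}.$$
Let $\zeta=(\xi,Y')$, where $Y'\sim\mathrm{Ber}(\frac12+2b_\theta(\xi))$. The kernel draws $U$ and tosses a fair coin. On heads it sets $Y=Y'$, and on tails it draws $Y\sim\mathrm{Ber}(2U-\frac12)$. Thus
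$$\mathbb E[Y\mid X]=U+b_\theta(\xi).$$

**Predictors.** Let $\alpha=2^{-9}$, $q=\lceil1/h\rceil$ and $\psi(v)=\alpha\sin(2\pi q(v-\frac14))$. Since $q\le3/(2h)$,
$$|\psi|\le\alpha,\quad|\psi'|\le\frac{10\alpha}h,\quad|\psi''|\le\frac{100\alpha}{h^2},\quad\mu:=\mathbb E|\psi'(U)|=4q\alpha\ge\frac{4\alpha}h .$$
The function $\psi$ vanishes at $\frac14$ and $\frac34$. For $|t|\le h$, the map $v\mapsto v+t\psi(v)$ is therefore a bijection of $[\frac14,\frac34]$ with derivative at least $\frac12$. Its inverse $V_t$ satisfies $|\partial_tV_t|\le2\alpha$. Set
$$f_\sigma(u,\xi)=V_{t_\sigma(\xi)}(u).$$

**Lemma 2.** *For all $\sigma,\theta\in\Theta$, the score $f_\sigma(X)$ is uniform on $[\frac14,\frac34]$, and $f_\sigma$ satisfies Assumption 1 under $\mathcal D_\theta$. There is a replica with $\Delta\ge2^{-16}Lh$.*

*Proof.* **The calibration curve.** Write $t=t_\sigma(\xi)$ and $b=b_\theta(\xi)$. Since the $s_k$ are independent signs, $\mathbb Et=\mathbb Eb=0$ and
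$$\tau:=\mathbb Et^2\le h^2,\qquad\Gamma:=\mathbb E[tb]=\sum_ka_k\delta_k\rho_k,\qquad\text{where }\ \rho_k=4^{-k}\sum_j\sigma_{k,j}\theta_{k,j}.$$
Let $\Gamma^*=\sum_ka_k\delta_k$. Then $|\Gamma|\le\Gamma^*$, and Eq. (6) gives $Lh^2/64\le\Gamma^*\le Lh^2/32$.

For bounded measurable $\phi$, the substitution $u=v+t\psi(v)$ gives
$$\mathbb E\phi(f_\sigma)=2\,\mathbb E_\xi\int_{1/4}^{3/4}\phi\,(1+t\psi')\,dv=2\int_{1/4}^{3/4}\phi\,dv,$$
$$\mathbb E[\phi(f_\sigma)(Y-f_\sigma)]=2\,\mathbb E_\xi\int_{1/4}^{3/4}\phi\,(t\psi+b)(1+t\psi')\,dv=2\int_{1/4}^{3/4}\phi\,\psi'(\tau\psi+\Gamma)\,dv .$$
So the score is uniform, and its calibration curve is $v+r(v)$ with $r=\psi'(\tau\psi+\Gamma)$. Moreover,
$$|r'|\le|\psi''|(\alpha h^2+\Gamma^*)+\tau|\psi'|^2\le200\alpha^2+\tfrac{100}{32}\alpha L\le L/2.$$
Since $1+L/2\le L$, extending the curve by constants outside $[\frac14,\frac34]$ verifies Assumption 1. Since $|\tau\psi|\le\alpha h^2\le\Gamma^*/16$, we also obtain
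$$\big|\mathrm{TCE}_\theta(f_\sigma)-\mu|\Gamma|\big|\le\mu\Gamma^*/16.\tag{7}$$

**The replica.** Given $\zeta^n$, draw $\sigma$ from the posterior of $\theta$, independently of $\theta$. This is a replica. We bound its overlaps $\rho_k$.

Flipping $\theta_{k,i}$ changes the conditional mean of $Y'$ by $4a_k$ on the event $j_k=i$, and does not change it otherwise. That mean lies in $[\frac38,\frac58]$. Using $\mathrm{KL}(\mathrm{Ber}(x)\|\mathrm{Ber}(x'))\le(x-x')^2/(x'(1-x'))$, the divergence between the two laws of $\zeta^n$ is at most
$$n\,4^{-k}\cdot80a_k^2=80/1024 .$$
By Pinsker's inequality, their total variation distance is below $\frac14$.

For $i\ne j$, the product $\theta_{k,i}\theta_{k,j}$ is a fair sign. Hence $\mathbb E\big|\mathbb E[\theta_{k,i}\theta_{k,j}\mid\zeta^n]\big|$ equals the total variation distance between the laws of $\zeta^n$ given its two values. Flipping $\theta_{k,i}$ pairs the components of these two mixtures, so by convexity this distance is at most $\frac14$. By conditional independence,
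$$\mathbb E\rho_k^2=4^{-2k}\sum_{i,j}\mathbb E\Big[\big(\mathbb E[\theta_{k,i}\theta_{k,j}\mid\zeta^n]\big)^2\Big]\le4^{-k}+\tfrac14\le\tfrac12 .$$
Thus $\mathbb E|\Gamma|\le\frac34\Gamma^*$ for the replica, whereas $\Gamma=\Gamma^*$ when $\sigma=\theta$. Eq. (7) now gives
$$\Delta\ge\mu\Gamma^*\big(1-\tfrac34-\tfrac18\big)\ge\frac18\cdot\frac{4\alpha}h\cdot\frac{Lh^2}{64}=2^{-16}Lh.\qquad∎$$

### B.4 Proof of Theorem 2

Take $h=h_n$. For $k\in[K]$, let $\eta_k$ be the length of the interval $\{\delta\in(0,h]:H(\delta)\ge4^k\}$, and put $\eta_{K+1}=0$. Since $H\ge4$, we have $\eta_1=h$. Set $\delta_k=\eta_k-\eta_{k+1}$.

On $(\eta_{k+1},\eta_k)$ we have $4^k\le\min\{H,n\}\le4^{k+1}$. Therefore
$$J(h)/2\le n^{-1/2}\sum_k2^k\delta_k\le J(h),$$
and Eq. (6) follows from Eq. (2). Apply Lemmas 1 and 2, with $f_\circ$ any member of $\mathcal F=\{f_\sigma:\sigma\in\Theta\}$. They give the lower bound $2^{-18}\varepsilon_n$.

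It remains to check the profile. The diameter of $\mathcal F$ is at most $4\alpha h$, so one function covers it when $\delta\ge h$. For $\delta<h$, let $k$ be the largest index with $\eta_k>\delta$. Then $H(\delta)\ge4^k$. If $\sigma$ and $\sigma'$ agree on the first $k$ blocks, then
$$\|f_\sigma-f_{\sigma'}\|_\infty\le4\alpha\sum_{i>k}\delta_i=4\alpha\eta_{k+1}\le\delta.$$
Hence $\log\mathcal N(\mathcal F,\delta)\le(4+\dots+4^k)\log2\le4^k\le H(\delta)$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 3

**Upper bound.** Let $\kappa\ge1$. For a function in $\mathcal U_\kappa$, put $\chi_y(z)=\phi(\mathrm{sig}(z),y)$, which is $\kappa$-Lipschitz. Then
$$\phi(f(x),y)=\chi_1(\langle w,yx\rangle)+\chi_0(\langle w,(1-y)x\rangle)-(1-y)\chi_1(0)-y\chi_0(0).$$
Apply Fact 3 to the laws of $YX$ and $(1-Y)X$, and use $\mathbb E|(P_n-P)y|\le n^{-1/2}$. This gives
$$\mathbb E\sup_{u\in\mathcal U_\kappa}|(P_n-P)u|\le C\kappa\Lambda/\sqrt n.$$
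Eq. (4) with $h=(\Lambda/(L\sqrt n))^{1/2}\le\frac12$ proves the bound on $\mathrm{Eval}_n$. Each loss $\ell_{g\circ f}$ with $g\in\mathrm{Lip}_L$ belongs to $\mathcal U_{2L}$. The first inequality of Eq. (5) therefore gives $\mathrm{Rec}_n^2\le CL\Lambda/\sqrt n$.

**Lower bound.** Let $k$ be the largest integer with $4^k\le L\Lambda\sqrt n/3$. The hypotheses imply $1\le k\le K$ and $4^k+2\le d$. In Appendix B.3, take $\delta_k=h=2^k/(L\sqrt n)$ and all other $\delta_i=0$. Eq. (6) holds. Lemmas 1 and 2, with $f_\circ$ one of the $f_\sigma$, give the lower bound
$$2^{-18}\,2^k/\sqrt n\ \ge\ 2^{-20}\sqrt{L\Lambda}\,n^{-1/4}.$$

We now realize these predictors as logistic models. Write $\mathrm{sig}^{-1}(V_{\pm h}(u))=\beta_0(u)\pm h\beta_1(u)$. On $[\frac14,\frac34]$, the map $\mathrm{sig}^{-1}$ is bounded by $\log3$ and is $\frac{16}3$-Lipschitz. Hence $|\beta_0|\le\log3$ and $|\beta_1|\le1$.

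Choose an injection $c:\mathcal T\to[0,1]$, and let $e_j$ be the standard basis vectors of $\mathbb R^{4^k}$. Encode the tagged input and the parameter as
$$x=\tfrac12\big(\beta_0(u),\ \beta_1(u)s_ke_{j_k},\ c(\text{tag})\big),\qquad w_\sigma=2\big(1,\ h\sigma_k,\ 0\big),$$
padded with zeros. Then $\|x\|_2\le1$ and $\mathrm{sig}(\langle w_\sigma,x\rangle)=f_\sigma(u,\xi)$. Since $h2^k\le\Lambda/3$, we have $\|w_\sigma\|_2^2\le4+4\Lambda^2/9\le\Lambda^2$.

The algorithm of Lemma 1 can read the tag from $x$, and every estimator based on the encoded sample is a function of the original sample. The lower bound therefore holds for $\mathcal F$. ∎

### C.2 Proof of Theorem 4

**Upper bound.** By Fact 1, $\mathcal F$ has profile $4+C_d\delta^{-d}$. For $d\ge3$ this gives $J(1)=O(n^{-1/d})$. Hence $\varepsilon_n=\sqrt{LJ(h_n)}=O(n^{-1/(2d)})$, and Theorem 1 applies.

**Construction.** Let $M=\lceil n^{1/d}\rceil$. Let the *level* $k$ be a sum of $M-1$ independent fair signs, and write $\nu_k$ for the probabilities of its $M$ values. Put
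$$D_k=2\lceil2n\nu_k+\log(2M)\rceil,\qquad\text{so that}\qquad\sum_kD_k\le Cn.$$
The input is a *site* $(k,j,s)$, where, given $k$, the coordinates $j\in[D_k]$ and $s\in\{\pm1\}$ are independent and uniform.

Let $Q=C_1M$ for an integer constant $C_1\ge1$ chosen below, and let $\delta=1/(8Q)$. For $\theta,\sigma\in\Theta=\prod_k\{\pm1\}^{D_k}$, define
$$\Pr{}_\theta(Y=1\mid k,j,s)=\tfrac12+M\delta s\theta_{k,j},\qquad f_\sigma(k,j,s)=\tfrac12+\delta(k+s\sigma_{k,j}).$$
Both quantities lie in $[\frac38,\frac58]$. Take $\zeta=(k,j,s,Y)$ and $f_\circ=\frac12$. The calibration curve of $f_\circ$ is the constant $\frac12$.

The variable $e=s\theta_{k,j}$ is a fair sign independent of $k$. By exchangeability of the $M$ signs, $\mathbb E[e\mid k+e]=(k+e)/M$. Hence $\mathbb E[Y\mid f_\theta]=f_\theta$, and $f_\theta$ is perfectly calibrated.

**The replica.** If every level $k$ receives at most $D_k/2$ observations, obtain $\sigma$ from $\theta$ by flipping the first $D_k/2$ unobserved coordinates of each level. Otherwise let $\sigma=\theta$. Flipping unobserved coordinates preserves both the prior and the likelihood, so $\sigma$ is a replica.

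By the Chernoff bound, level $k$ receives more than $D_k/2$ observations with probability at most $\exp(2n\nu_k-D_k/2)\le1/(2M)$. The flips therefore occur with probability at least $\frac12$.

When they occur, $\sum_j\sigma_{k,j}\theta_{k,j}=0$ for every $k$. Given $k$ and $s\sigma_{k,j}$, the index $j$ is still uniform, so $s\theta_{k,j}$ has conditional mean zero. Thus $\mathbb E[Y\mid f_\sigma]=\frac12$. By Khintchine's inequality,
$$\mathrm{TCE}_\theta(f_\sigma)=\delta\,\mathbb E|k+s\sigma_{k,j}|\ge\delta\sqrt{M/2}.$$
Lemma 1 applies with $\Delta\ge\frac\delta2\sqrt{M/2}$, which is of order $n^{-1/(2d)}$.

**Embedding in the cube.** Divide $[0,1]^d$ into $Q^d$ equal cells, arranged in $Q$ slices along the first coordinate. Give the levels, in increasing order, $\lceil2D_k/Q^{d-1}\rceil$ consecutive slices each. This uses at most $M+2Cn/Q^{d-1}\le Q$ slices when $C_1$ is large enough.

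Assign each site its own cell in the slices of its level, and consider the ball of radius $1/(4Q)$ at the center of that cell. Two distinct balls, of levels $k$ and $k'$, are at distance at least
$$\frac{\max\{|k-k'|,2\}}{4Q}\ge\delta(|k-k'|+2).$$
Hence $f_\sigma$, taken to be constant on each ball, is $1$-Lipschitz on their union. By McShane's extension theorem and clipping to $[0,1]$, it extends to a member of $\mathcal F$. Encoding the finitely many tags by distinct positions within each ball transfers the bound of Lemma 1 to $\mathcal F$. ∎
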